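# Kernel regression with martingale errors and no mixing: universal critical values for average coverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what replaces the normal approximation to the $t$-ratio of a local average when the serial dependence of the regressors is unrestricted. The errors are martingale differences with bounded conditional fourth moments, and their conditional variance is a uniformly continuous function of the current regressor, bounded away from zero. The number of occupied windows is small relative to the sample size. The ratio is centered at the smoothed regression function and evaluated at the regressor of a randomly chosen date. For the cell mean, which is the Nadaraya-Watson estimator for discrete or binned regressors, we characterize all possible limit laws. A recursive forecast interval with critical value $c>1$ misses with limiting average probability at most $c\exp[(1-c^2)/2]$. Thus 3.04 takes the place of 1.96, and 3.26 does so for a band evaluated at the sample points. The bounds are attained, along subsequences, by one stationary ergodic process with uniform regressors and normal errors. For Bartlett, Laplace, and Gaussian mixture kernels with an enlarged standard error, 3.38 and 3.72 suffice in every dimension. These last two values are not claimed to be sharp.

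## 1 Introduction

A kernel estimate of a regression function is usually reported with an interval of 1.96 standard errors on either side. For time series, Bierens (1987) bases this practice on two assumptions of different kinds. His Assumption 4.1.2 makes the regression function the mean of the dependent variable given the entire past, so that the errors are martingale differences. This says that the model is right. His Assumption 4.1.1 makes the data forget their past at a prescribed speed. This is no part of the model, and it is doubtful when regressors are persistent, move between regimes, or are set by agents who react to earlier errors. How much of the interval survives without it?

Normal limits are known under strong mixing (Robinson 1983), near epoch dependence (Lu and Linton 2007), and ergodicity with conditions on the conditional laws of the regressors (Laïb and Louani 2010). They are also known for recurrent and integrated regressors (Karlsen and Tjøstheim 2001; Wang and Phillips 2009) and for singular marginal distributions (Schafgans and Zinde-Walsh 2026). Each of these results restricts the regressor process. Delattre and Gaïffas (2011) obtain rates of estimation under martingale errors, while Györfi, Morvai, and Yakowitz (1998) show that partitioning estimates can be inconsistent under ergodicity alone.

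The closest work concerns adaptively collected data. Without a stability condition like that of Lai and Wei (1982), the $t$-ratio need not be asymptotically normal (Zhang, Janson, and Murphy 2020). At a fixed point it admits no finite critical value at all: by the law of the iterated logarithm, the regressor can leave a window for good just when the ratio there is large. The established remedies are to change the estimator (Deshpande et al. 2018; Hadad et al. 2021) or to let the critical value diverge (Howard et al. 2021). The risk bounds of Shin, Ramdas, and Rinaldo (2019) for an adaptively chosen sample mean likewise contain a slowly diverging factor, as well as a charge for the choice.

We show that neither remedy is needed if coverage is averaged over the regressor values that actually occur. This is the criterion of Wahba (1983) and Nychka (1988). We apply it to recursive forecasts, where the estimate at $x_t$ uses the observations before date $t$, and to bands, where it uses the whole sample. Under the conditions summarized in the abstract, the possible limit laws of the two $t$-ratios of the cell mean are exactly the solutions, with finite variance, of one linear differential equation. The forecast laws have a stochastically largest member, with density

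$$(x^2-1)e^{(1-x^2)/2},\qquad x>1 .$$

In the worst case, a nominal 95% forecast interval therefore covers about 53% of the time, and an interval of 3.04 standard errors still covers 95% of the time. To our knowledge, no finite critical value with this property was known. One stationary ergodic process produces all of these laws as limit points, both for the cell mean and for a given continuous kernel. For the Gaussian mixture kernels that Bierens advocates, including those of higher order, we give explicit critical values for an enlarged standard error. We also show that a finite critical value exists for the conventional one.

Three restrictions should be kept in mind. Unlike Bierens, we require the conditional variance to depend on the past only through the current regressor. Coverage is an average over dates, except in Theorem 4.2.2. The constants are sharp only for the ordinary $t$-ratio of the cell mean, and no optimality among all conceivable intervals is asserted.

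Several ingredients are classical. The logarithmic time change and the special role of the boundary $\sqrt t$ appear in Breiman (1967) and Shepp (1967). Sharp inequalities for stopped Brownian motion are derived from special superharmonic functions by Davis (1976) and Peskir (1998). The description of attainable stopping distributions goes back to Rost (1971). Kernels are written as averages over shifted grids by Scott (1985) and Rahimi and Recht (2007).

Section 2 treats the cell mean and Section 3 general kernels. Section 4 turns to stationary time series and proves the converse. Section 5 deals with the unknown variance, the bias, and a data-dependent window width, and gives numerical values. Two proofs are deferred to the Appendix.

## 2 The cell mean: discrete and binned regressors

### 2.1 Introduction

Let $(\mathcal F_t)$ be a filtration. Let $x_t\in R^k$ be $\mathcal F_{t-1}$-measurable, let $y_t$ be $\mathcal F_t$-measurable, and write

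$$y_t=g(x_t)+u_t,\qquad t=1,\dots,n. \tag{2.1.1}$$

**Assumption 2.1.1.** We have $E(u_t|\mathcal F_{t-1})=0$, $E(u_t^2|\mathcal F_{t-1})=\sigma^2(x_t)$, and $E(u_t^4|\mathcal F_{t-1})\le\kappa_0$, where $\ln\sigma$ is bounded and uniformly continuous.

**Assumption 2.1.2.** The window width $\gamma_n$ tends to zero, and $EM_n/n\to0$. Here $M_n$ is the number of cubes $\gamma_n(z+[0,1)^k)$, $z\in Z^k$, that contain one of $x_1,\dots,x_n$.

The second assumption holds if $\gamma_n\to0$, $n\gamma_n^k\to\infty$, and the laws of the $x_t$ are uniformly tight, because

$$M_n\le(2\rho/\gamma_n+2)^k+\#\{t:|x_t|>\rho\}\quad\text{for every }\rho>0 .$$

It also holds for a scalar random walk with zero mean and finite variance if $\gamma_n\to0$ and $\gamma_n\sqrt n\to\infty$. Apart from $k$, $\sigma$, and $\kappa_0$, the data-generating process may change with $n$. Our upper bounds are therefore uniform, for instance over all regressor processes in the unit cube when $n\gamma_n^k\to\infty$.

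Given weights $w(x,x')$, the estimate based on the first $m$ observations is

$$\hat g_m(x)=\sum_{s\le m}w(x,x_s)y_s\Big/\sum_{s\le m}w(x,x_s).$$

Let $\bar g_m(x)$ be the same average of the $g(x_s)$. Up to sign, the ratio of $\hat g_m(x)-\bar g_m(x)$ to its conventional standard error is

$$T_m(x)=\frac{\sum_{s\le m}w(x,x_s)u_s}{\sigma(x)\left[\sum_{s\le m}w(x,x_s)^2\right]^{1/2}}, \tag{2.1.2}$$

with $0/0=0$. The Nadaraya-Watson estimator has $w(x,x')=K[(x-x')/\gamma_n]$.

By a *grid* we mean the image of the partition into unit cubes under an invertible affine map. The *cell mean* has $w(x,x')=1$ if $x/\gamma_n$ and $x'/\gamma_n$ lie in the same cell of a fixed grid, and $w(x,x')=0$ otherwise. For integer-valued regressors and a kernel of bounded support with $K(0)>0$, the two estimators coincide when $n$ is large. Compare Bierens (1987, Section 3.1).

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the data, and denote

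$$\mu_n=\text{law of }T_{J-1}(x_J),\qquad \pi_n=\text{law of }T_n(x_J). \tag{2.1.3}$$

Then $\mu_n(|x|\ge c)$ is the expected fraction of forecast intervals that miss their target $\bar g$. Similarly, $\pi_n(|x|\ge c)$ is the expected fraction of sample points at which the band misses. The rest of this section concerns the cell mean.

### 2.2 The limit laws

For a function $F$ on the real line put

$$\mathcal LF(x)=F(x)-\tfrac12xF'(x)+\tfrac12F''(x).$$

**Definition 2.2.1.** A pair $(\mu,\pi)$ of probability measures on $R$ with finite second moments is *admissible* if

$$\int F\,d\pi=\int\mathcal LF\,d\mu \tag{2.2.1}$$

for every smooth $F$ with compact support.

The classical case $\mu=\pi=N(0,1)$ is admissible. We shall show that $\mu_n$ and $\pi_n$ have bounded fourth moments and satisfy (2.2.1) in the limit.

Choose a point $z_A$ in each cell $A$ of the grid scaled by $\gamma_n$. Let $A_t$ be the cell containing $x_t$, and let $e_t=u_t/\sigma(z_{A_t})$. The conditional variance of $e_t$ differs from 1 by at most a nonrandom $\eta_n\to0$. Its conditional fourth moment is at most $\kappa=\kappa_0/\inf\sigma^4$.

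Let $N_t$ and $S_t$ be the number and the sum of the $e_s$ with $s<t$ and $x_s\in A_t$, and let $X_t=S_t/\sqrt{N_t}$. Define $N_A,S_A,X_A$ in the same way from all observations in $A$. Then $T_{t-1}(x_t)$ and $T_n(x_t)$ equal $X_t$ and $X_{A_t}$ multiplied by $\sigma(z_{A_t})/\sigma(x_t)$. This factor is bounded and tends to 1 uniformly, so it suffices to study the $X$'s.

Put $U(S,N)=NF(S/\sqrt N)$ and $U(0,0)=0$. Telescoping within each cell gives

$$\sum_{t=1}^nF(X_{A_t})=\sum_AU(S_A,N_A)=\sum_{t=1}^n\Delta_t, \tag{2.2.2}$$

where $\Delta_t=U(S_t+e_t,N_t+1)-U(S_t,N_t)$.

First take $F(x)=x^4$. Since $4|S|\kappa^{3/4}\le2\sqrt\kappa S^2+2\kappa$, we have

$$E[(S_t+e_t)^4|\mathcal F_{t-1}]\le S_t^4+8\sqrt\kappa S_t^2+3\kappa .$$

Hence

$$E(\Delta_t|\mathcal F_{t-1})\le-\tfrac12X_t^4+8\sqrt\kappa X_t^2+3\kappa\le-\tfrac14X_t^4+67\kappa ,$$

also when $N_t=0$. By (2.2.2),

$$\frac1n\sum_tEX_{A_t}^4+\frac1{4n}\sum_tEX_t^4\le67\kappa. \tag{2.2.3}$$

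Next let $F$ be smooth with compact support. With $x=S/\sqrt N$, the partial derivatives of $U$ satisfy

$$U_N=F(x)-\tfrac12xF'(x),\qquad U_{SS}=F''(x).$$

Moreover, $U_{SSS}=O(N^{-1/2})$, while $U_{NN}$ and $U_{SSN}$ are $O(N^{-1})$, all uniformly in $S$. Taylor's theorem yields

$$E(\Delta_t|\mathcal F_{t-1})=\mathcal LF(X_t)+O\big(\eta_n+(N_t+1)^{-1/2}\big). \tag{2.2.4}$$

For $N_t=0$ this holds because $\Delta_t$ and $\mathcal LF$ are bounded. A cube of side $\gamma_n$ meets a bounded number of cells, so

$$\sum_t(N_t+1)^{-1/2}\le2\sum_A\sqrt{N_A}=O\big(\sqrt{nM_n}\big). \tag{2.2.5}$$

The right-hand side has expectation $o(n)$. Taking expectations in (2.2.2) and dividing by $n$, we obtain:

**Theorem 2.2.1.** *Under Assumptions 2.1.1 and 2.1.2, the laws $\mu_n$ and $\pi_n$ of the cell mean have fourth moments bounded by a constant that does not depend on $n$ or on the grid. Every weak limit point of $(\mu_n,\pi_n)$ is admissible.*

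Theorem 4.2.1 will show that every admissible pair occurs.

### 2.3 The worst case

We now maximize the tails of $\mu$ and $\pi$ over admissible pairs. Let $\varphi$ be the standard normal density.

In the sense of distributions, (2.2.1) reads $(\mu'+x\mu)'=2(\pi-\mu)$. Thus $\mu$ has a density $r\varphi$, where $r$ is locally Lipschitz and

$$(\varphi r')'=2(\pi-\mu),\qquad\text{that is,}\qquad\pi=\varphi\,\mathcal Lr. \tag{2.3.1}$$

By truncation and smoothing, (2.2.1) extends to every twice continuously differentiable $F$ with $|F|+|xF'|+|F''|=O(1+x^2)$.

The equation $\mathcal LF=0$ has the solutions

$$H(x)=x^2-1,\qquad G(x)=H(x)D(x)-xe^{x^2/2},$$

where $D(x)=\int_0^xe^{y^2/2}dy$. Note that $G'=2xD-2e^{x^2/2}$ and $G''=2D$.

*The forecast law.* Let $W=\varphi(r'H-rH')=\varphi H^2(r/H)'$. From (2.3.1) and $(\varphi H')'=-2\varphi H$ we get $dW=2H\,d\pi$. So $W$ is nondecreasing on $(1,\infty)$.

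Suppose that $W$ were positive somewhere on this interval. Then $(r/H)'\ge w_0/(\varphi H^2)$ from there on, for some $w_0>0$. Integration over $[x-1/x,x]$ shows that $r(x)\varphi(x)$ exceeds a positive multiple of $x^{-3}$ for large $x$. This contradicts the finite second moment of $\mu$. The same argument applies on the negative axis. Consequently,

$$r/H\text{ is nonincreasing in }|x|\text{ on }(1,\infty)\text{ and on }(-\infty,-1). \tag{2.3.2}$$

In particular, $r=O(1+x^2)$. Since $\int_c^\infty H\varphi=c\varphi(c)$, the monotone likelihood ratio (2.3.2) gives, for $c>1$,

$$\mu([c,\infty))\le\mu((1,\infty))\,\frac{c\varphi(c)}{\varphi(1)}.$$

Adding the corresponding inequality for the left tail, we find

$$\mu(|x|\ge c)\le\alpha(c),\qquad\text{where}\quad\alpha(c)=c\,e^{(1-c^2)/2}. \tag{2.3.3}$$

Equality holds for every $c>1$ if $r=H/\varphi(1)$ on $(1,\infty)$ and $r=0$ elsewhere. By (2.3.1), this choice is admissible, with $\pi$ the unit mass at 1. Informally, the regressor stays in a cell as long as the ratio there exceeds 1 and then abandons it.

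*The band law.* Let

$$R(x)=\frac{G(x)}{H(x)}=D(x)+\frac{xe^{x^2/2}}{1-x^2},\qquad R'(x)=\frac{2e^{x^2/2}}{H(x)^2}.$$

The function $R$ increases from 0 to $\infty$ on $[0,1)$. It increases from $-\infty$ to $\infty$ on $(1,\infty)$, with a zero at $c_0\approx2.124$. For $c>c_0$ let $a=a(c)\in(0,1)$ solve $R(a)=R(c)$, and for $1<c\le c_0$ let $a=0$. Define

$$\beta(c)=\frac{1-a^2}{c^2-a^2}. \tag{2.3.4}$$

This function is continuous and decreasing. It equals $c^{-2}$ up to $c_0$ and is asymptotic to $\tfrac12c^3e^{(1-c^2)/2}$ as $c\to\infty$.

With $b=ae^{-a^2/2}$, consider the even function given on the positive axis by

$$F=\begin{cases}-1&\text{on }[0,a],\\ H+b\,[G-D(a)H]&\text{on }[a,c],\\ H/(1-a^2)&\text{on }[c,\infty).\end{cases}$$

The middle piece has value $-1$ and slope 0 at $a$, and its second derivative $2+2b[D(x)-D(a)]$ is positive. Its ratio to $H$ is $1+b[R-D(a)]$, which equals $1/(1-a^2)$ both at $a$ and at $c$. Hence $F$ is continuous, and the jump of $F'$ at $c$ is $-bH(c)R'(c)\le0$.

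It follows that $\mathcal LF$ equals $-1$ on $(-a,a)$, has nonpositive point masses at $\pm c$, and vanishes elsewhere. As $\mu$ has a continuous density, we may apply (2.2.1) to smoothed versions of $F$ and pass to the limit. This gives $\int F\,d\pi\le0$. But $F+1\ge0$ everywhere, and $F+1\ge1/\beta(c)$ for $|x|\ge c$. Therefore

$$\pi(|x|\ge c)\le\beta(c). \tag{2.3.5}$$

To attain equality, let $r(x)$ be a positive multiple of $R(c)H(x)-G(|x|)$ for $a\le|x|\le c$, and zero elsewhere. This function is continuous. It is nonnegative because $R(c)-R(|x|)$ has the sign of $H(x)$ on that set. It satisfies $\mathcal Lr=0$ except where $|x|\in\{a,c\}$. At those points $r'$ jumps upward: either $r$ vanishes there, or $a=0$ and we use $G'(0)=-2$.

Normalize $r\varphi$ to have mass 1. Then $\pi=\varphi\mathcal Lr$ is a nonnegative measure concentrated on $|x|\in\{a,c\}$, and (2.2.1) holds for all smooth $F$. The choice $F=1$ shows that $\pi$ has mass 1. The choice $F=H$ shows that $\pi(|x|=c)=\beta(c)$. We have proved:

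**Theorem 2.3.1.** *For every $c>1$, the maximum of $\mu(|x|\ge c)$ over admissible pairs is $\alpha(c)$, and the maximum of $\pi(|x|\ge c)$ is $\beta(c)$.*

Combining this with Theorem 2.2.1 gives:

**Corollary 2.3.1.** *Under Assumptions 2.1.1 and 2.1.2, the cell mean satisfies, for every $c>1$,*

$$\limsup_nP(|T_{J-1}(x_J)|\ge c)\le\alpha(c),\qquad\limsup_nP(|T_n(x_J)|\ge c)\le\beta(c).$$

## 3 General kernels

### 3.1 Kernels as mixtures of grids

Overlapping windows can be handled by averaging over grids.

**Definition 3.1.1.** A kernel $K$ is *binnable*, with majorant $\bar K$, if there are a measurable family of grids indexed by $\omega$, a finite measure $\lambda$, and measurable signs $\chi(\omega)=\pm1$ such that

$$K(x-x')=\int\chi(\omega)I_\omega(x,x')\,d\lambda,\qquad\bar K(x-x')=\int I_\omega(x,x')\,d\lambda .$$

Here $I_\omega(x,x')$ indicates that $x$ and $x'$ share a cell of grid $\omega$.

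Two points on the line at distance $|z|$ share a cell of a uniformly shifted grid of mesh $s$ with probability $(1-|z|/s)_+$. Moreover,

$$K_0(z)=\int_0^\infty(1-|z|/s)_+\,sK_0''(s)\,ds$$

for $K_0(z)=e^{-|z|}$ and for $K_0(z)=e^{-z^2/2}$. The majorant is obtained by using $|K_0''|$ in this integral.

Binnability is preserved by products over coordinates, invertible linear changes of variables, and linear combinations. Thus the Bartlett kernel $\prod_i(1-|z_i|)_+$ and the Laplace kernel $\prod_ie^{-|z_i|}$ are binnable with $\bar K=K$. The signed Gaussian mixtures of Bierens (1987, equation 2.2.36), with a nonrandom scale matrix, are binnable as well.

Write $K_s=K[(x-x_s)/\gamma_n]$, define $\bar K_s$ similarly, and put

$$\bar T_m(x)=\frac{\sum_{s\le m}K_su_s}{\sigma(x)\left[\bar K(0)\sum_{s\le m}\bar K_s\right]^{1/2}}. \tag{3.1.1}$$

This is (2.1.2) with $K_s^2$ replaced by its upper bound $\bar K(0)\bar K_s$.

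Let $T_m^\omega(x)$ be the ratio of the cell mean on grid $\omega$, and let $N^\omega$ be the number of observations it uses. The numerator of (3.1.1) equals $\sigma(x)\int\chi\,T_m^\omega(x)\sqrt{N^\omega}\,d\lambda$. Also, $\int N^\omega d\lambda=\sum_s\bar K_s$, and $\lambda$ has mass $\bar K(0)$. By the Cauchy-Schwarz inequality,

$$\bar T_m(x)^2\le\int T_m^\omega(x)^2\,d\bar\lambda ,$$

where $\bar\lambda=\lambda/\bar K(0)$ is a probability measure. Jensen's inequality then gives, for $q>1$,

$$\big(\bar T_m(x)^2-q^2\big)_+\le\int\big(T_m^\omega(x)^2-q^2\big)_+\,d\bar\lambda. \tag{3.1.2}$$

For each $\omega$, Corollary 2.3.1 and the bounded fourth moments imply

$$\limsup_nE\big(T^\omega_{J-1}(x_J)^2-q^2\big)_+\le\int_q^\infty2x\,\alpha(x)\,dx. \tag{3.1.3}$$

The expectations are bounded uniformly in $\omega$ and $n$, so Fatou's lemma allows us to integrate (3.1.3) over $\omega$. The band is treated in the same way. An application of Markov's inequality completes the proof of:

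**Theorem 3.1.1.** *Let Assumptions 2.1.1 and 2.1.2 hold and let $K$ be binnable. For $1<q<c$,*

$$\limsup_nP(|\bar T_{J-1}(x_J)|\ge c)\le\frac1{c^2-q^2}\int_q^\infty2x\,\alpha(x)\,dx. \tag{3.1.4}$$

*The same holds for $\bar T_n(x_J)$ with $\beta$ in place of $\alpha$.*

To obtain level $p$, solve $\alpha(q)=p$ and take

$$c^2=q^2+\frac1p\int_q^\infty2x\,\alpha(x)\,dx, \tag{3.1.5}$$

and similarly with $\beta$. These critical values depend neither on the kernel nor on the number of regressors.

### 3.2 The conventional standard error

We next compare the denominators of (2.1.2) and (3.1.1). Suppose that $K$ is binnable and continuous, with

$$K(0)\ne0,\qquad\bar K(x)=O(|x|^{-k-1})\quad\text{as }|x|\to\infty. \tag{3.2.1}$$

All the kernels named above qualify. Choose $\rho,b>0$ such that $K^2\ge b$ on $[-\rho,\rho]^k$. Partition $R^k$ into cubes $Q$ of side $\rho\gamma_n$, and let

$$V_Q=\sum_{s\le n}\sup_{x\in Q}\bar K[(x-x_s)/\gamma_n].$$

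By (3.2.1), $\sum_QV_Q\le Cn$, where $C$ depends only on $K$.

If $x_t\in Q$ and $\sum_s\bar K_s>\Lambda\sum_sK_s^2$ at $x=x_t$, then the estimate at $x_t$ uses fewer than $V_Q/(b\Lambda)$ observations from $Q$. For forecasts and for bands alike, this can happen at no more than $1+V_Q/(b\Lambda)$ of the dates with $x_t\in Q$. Sum over the occupied cubes, of which there are $O(M_n)$. At date $J$ we then have $|T|\le[\Lambda\bar K(0)]^{1/2}|\bar T|$, except with probability at most $C/(b\Lambda)+o(1)$. Taking $\Lambda$ large and applying Theorem 3.1.1, we obtain:

**Theorem 3.2.1.** *Let $K$ be binnable and continuous and satisfy (3.2.1). For each $p>0$ there is a finite $c$, depending only on $K$ and $p$, such that under Assumptions 2.1.1 and 2.1.2 the conventional Nadaraya-Watson ratio satisfies*

$$\limsup_n\mu_n(|x|\ge c)\le p,\qquad\limsup_n\pi_n(|x|\ge c)\le p .$$

## 4 Stationary time series

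### 4.1 Preliminaries

The extreme laws of Section 2 might be thought to require nonstationary data, or a different process for each sample size. To show that they require neither, we first approximate them by stopping a single random walk.

Let $Z_1,Z_2,\dots$ be independent standard normal variables, and let $Y_N=N^{-1/2}(Z_1+\dots+Z_N)$, with $Y_0=0$. For a bounded, possibly randomized stopping time $\tau\ge1$, define

$$\int F\,d\mu_\tau=\frac{E\sum_{N=0}^{\tau-1}F(Y_N)}{E\tau},\qquad\int F\,d\pi_\tau=\frac{E\,\tau F(Y_\tau)}{E\tau}. \tag{4.1.1}$$

Distances between laws are measured in the bounded Lipschitz metric.

**Lemma 4.1.1.** *Let $(\mu,\pi)$ be admissible and let $\varepsilon>0$. There is a constant $C$ such that, for every large integer $\ell$, some stopping time with $\ell\le\tau\le C\ell$ has $(\mu_\tau,\pi_\tau)$ within $\varepsilon$ of $(\mu,\pi)$.*

*Proof.* See the Appendix. ■

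### 4.2 Results

**Theorem 4.2.1.** *Let $\gamma_n\to0$ and $n\gamma_n^k\to\infty$. Fix a grid and a continuous kernel $K$ that vanishes at infinity and has $K(0)>0$. There is a strictly stationary ergodic process with the following properties.*

*(I) Each $x_t$ is uniform on the unit cube, $g=0$, and $u_t$ is standard normal and independent of $\mathcal F_{t-1}$.*

*(II) For the cell mean, the limit points of $(\mu_n,\pi_n)$ are exactly the admissible pairs. Both inequalities of Corollary 2.3.1 are equalities for every $c>1$.*

*(III) For the Nadaraya-Watson ratio (2.1.2), every admissible pair is a limit point. If $K$ is binnable with $\bar K=K$, the same holds for (3.1.1).*

The process will be a function of past and present i.i.d. variables, so it is $\nu$ stable in the sense of Bierens (1987). No rate of stability is imposed.

*Proof.* Choose a sequence of admissible pairs $(\mu^j,\pi^j)$ that has every admissible pair as a limit point. Let the $u_t$, $t\in Z$, be independent standard normal variables. Give each date an independent countable supply of uniform variables, called marks, with separate marks for each of the uses below. Let $\mathcal F_t$ be generated by the errors and marks up to date $t$.

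We construct nested dyadic cubes $[0,1]^k=Q_t^0\supset Q_t^1\supset\cdots$ with nonrandom sides $\delta_j\downarrow0$, and let $x_t$ be their common point. Level $j$ will bring the laws within $O(1/j)$ of $(\mu^j,\pi^j)$ at a sample size $n_j$, whatever the later levels do.

*Step 1: construction of level $j$.* Suppose that $Q_t^{j-1}$ is a time-invariant function of the variables dated before $t$, and that it is uniform over $m=\delta_{j-1}^{-k}$ cubes. Put $\varepsilon=1/(4j)$, and apply Lemma 4.1.1 to $(\mu^j,\pi^j)$ to obtain $C$. For a large $n$, fixed in step 3, let $\ell=\lfloor\varepsilon n/(Cm)\rfloor$, and take the corresponding $\tau$.

Modify $\tau$ by forcing a stop after each observation, independently, with probability $\varepsilon/(C^2\ell)$. The resulting time $\tau'$ differs from $\tau$ with probability at most $\varepsilon/C$. Hence $(\mu_{\tau'},\pi_{\tau'})$ is within $O(\varepsilon)$ of $(\mu^j,\pi^j)$. Choose a dyadic $\delta_j\le\gamma_n/n$ so small that $K$ varies by at most $n^{-2}$ over distances up to $2\sqrt k\,\delta_j/\gamma_n$.

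For each of the $m$ cubes $Q$, divide the dates with $Q_t^{j-1}=Q$ into consecutive *runs*. A run ends when the rule $\tau'$, applied to the errors of that run and randomized by the marks, says stop. A mark of that date then selects a subcube of $Q$ of side $\delta_j$ uniformly at random. This subcube is $Q_t^j$ throughout the next run in $Q$.

By ergodicity, forced stops in $Q$ occur infinitely often in the past and in the future. The runs can be read off from the most recent forced stop. Hence $Q_t^j$ is again a time-invariant function of the variables dated before $t$. The marks that select the subcubes are independent of the division into runs and of the earlier levels, so $Q_t^j$ is uniform. This proves stationarity, ergodicity, and (I).

*Step 2: the ratios within runs.* Consider the ratios obtained from (2.1.2) by giving weight 1 to dates in the same run as $t$ and weight 0 to all others.

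The event that a run starts at date $t$ belongs to $\mathcal F_{t-1}$, and the visits to each $Q$ are predictable. By optional skipping, the errors of a run starting at $t$ therefore form, given $\mathcal F_{t-1}$, a copy of $Z_1,\dots,Z_{\tau'}$. Sum a function $F$ of either ratio over all dates of all runs that start in $\{1,\dots,n\}$, each run being carried to completion. The expectation is the expected number of such runs times the corresponding numerator in (4.1.1), with $\tau'$ in place of $\tau$.

At most $2m$ runs straddle an end of the sample, and together they contain at most $2mC\ell\le2\varepsilon n$ dates. Using $F=1$ to normalize, we conclude that the laws of the two ratios at date $J$ are within $O(\varepsilon)$ of $(\mu^j,\pi^j)$.

*Step 3: different runs do not interfere.* Let $n\to\infty$ with $j$ fixed. The number of runs that meet $\{1,\dots,n\}$ is at most $2m+n/\ell$ plus the number of forced stops, so it is bounded in probability. With probability tending to 1, their subcubes are at least $\sqrt{\gamma_n}$ apart and each lies within one cell of the scaled grid. On this event, for large $n$, the ratios of the cell mean equal those of step 2.

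On the same event, $K[(x_t-x_s)/\gamma_n]$ is within $n^{-2}$ of a number that depends only on the runs of $t$ and $s$. That number is $K(0)$ within a run and is uniformly $o(1)$ between runs. All partial sums of errors within runs are $O_p(\sqrt n)$, by Doob's inequality along the visits to each of the $m$ cubes. If $S$ and $N$ denote the sum and count used in step 2, then, uniformly in $t$,

$$\sum_sK_su_s=K(0)S+o_p(\sqrt n),\qquad\sum_sK_s^i=K(0)^iN+o_p(n),\quad i=1,2 .$$

For any $\zeta>0$, each run contains at most $\zeta n+1$ sample dates with $N<\zeta n$. Hence the kernel ratios at date $J$ differ from those of step 2 by $o_p(1)$.

These estimates are uniform in the positions of the $x_t$ within their level-$j$ cubes. We may therefore fix $n=n_j>n_{j-1}$ so large that the additional error in the laws is below $\varepsilon$, and go on to level $j+1$. Every admissible pair is then a limit point. Theorems 2.2.1 and 2.3.1 and the continuity of $\alpha$ and $\beta$ give the rest of (II). ■

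Stationarity thus does not improve the constants. It does allow us to dispense with the average over dates, provided that older observations are discounted linearly.

**Theorem 4.2.2.** *Let $(y_t,x_t)$ be strictly stationary and satisfy Assumption 2.1.1. Let $\gamma_n\to0$ and $n\gamma_n^k\to\infty$, and let $K$ be binnable. Define $\tilde T_n$ as $\bar T_n(x_{n+1})$ with both $K_s$ and $\bar K_s$ multiplied by $s/(n+1)$. Then the bound (3.1.4) holds for the single forecast ratio $\tilde T_n$.*

*Proof.* If $m$ is uniform on $\{0,\dots,n\}$, then $s/(n+1)$ is the probability that $s$ is among the last $m$ dates of the sample. So (3.1.2) holds for $\tilde T_n$, with an average over $(\omega,m)$ of the ratios of cell means based on the last $m$ observations. By stationarity, such a ratio has the law of $T_m^\omega(x_{m+1})$. The proof of Theorem 3.1.1 now applies with $n+1$ dates. ■

## 5 How to set the interval and the window width

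### 5.1 The variance and the bias

Suppose that $|g(x)-g(x')|\le L|x-x'|$. Let $\hat\sigma_t^2$ be the sample variance of those $y_s$ whose regressors lie in the same cube of side $\gamma_n$ as $x_t$. Here $s<t$ for forecasts and $s\le n$ for bands.

To see that this estimator is consistent, let $\xi_s$ be either $u_s$ or $u_s^2-\sigma^2(x_s)$. Let $B_Q$ be the largest absolute partial sum of the $\xi_s$ with $x_s$ in the cube $Q$. Doob's inequality gives $\sum_QEB_Q^2=O(n)$. Hence, by the Cauchy-Schwarz inequality,

$$E\sum_QB_Q=O\big(\sqrt{nEM_n}\big)=o(n).$$

At no more than $1+B_Q/\varepsilon$ dates in $Q$ is the relevant average of the $\xi_s$ undefined or larger than $\varepsilon$ in absolute value. Both averages thus tend to zero in probability at date $J$. As the oscillations of $g$ and $\sigma$ over a cube vanish, $\hat\sigma_J/\sigma(x_J)\to1$ in probability.

The bias can be bounded directly, in the spirit of Armstrong and Kolesár (2020). This leads to the interval

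$$\hat g(x_t)\pm\frac{c\,\hat\sigma_t\left[\bar K(0)\sum_s\bar K_s\right]^{1/2}+L\sum_s|K_s|\,|x_t-x_s|}{|\sum_sK_s|}. \tag{5.1.1}$$

For the mean of $N$ observations in a cube of side $\gamma_n$ we use

$$\hat g(x_t)\pm\big(c\,\hat\sigma_t/\sqrt N+L\sqrt k\,\gamma_n\big). \tag{5.1.2}$$

An undefined interval is taken to be the whole line. Since our bounds are continuous in $c$, we have:

**Theorem 5.1.1.** *Let Assumptions 2.1.1 and 2.1.2 hold and let $g$ have Lipschitz constant $L$. The probability that (5.1.2) at date $J$ misses $g(x_J)$ obeys the bounds of Corollary 2.3.1. If $K$ is binnable, the probability that (5.1.1) does so obeys the bounds of Theorem 3.1.1.*

For bounded regressors and $\gamma_n=n^{-1/(k+2)}$, (2.2.5) shows that (5.1.2) has length $O_p(n^{-1/(k+2)})$ at date $J$. This is the optimal rate for Lipschitz functions under independent sampling (Stone 1982).

### 5.2 The choice of the window width

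Bierens (1987, Section 5.2) proposes cross-validation over finitely many multiples of $\gamma_n$. Our bounds allow this if no single window holds a fixed share of the sample.

**Theorem 5.2.1.** *Let Assumptions 2.1.1 and 2.1.2 hold, and let the largest number of observations in a cube of side $\gamma_n$ be $o_p(n)$. Then the realized fraction of dates at which the absolute ratio is at least $c$ obeys the relevant bound of Corollary 2.3.1 or Theorem 3.1.1, up to a term $o_p(1)$. This remains true if one window width is selected from $b_1\gamma_n,\dots,b_d\gamma_n$ by any data-dependent rule, where $d$ and the $b_i>0$ are fixed.*

*Proof.* See the Appendix. ■

### 5.3 Numerical values

The table gives, to two decimals, the solutions of $\alpha(c)=p$ and $\beta(c)=p$ and the values from (3.1.5).

| Coverage | Normal | Cell mean, forecast | Cell mean, band | Kernel (3.1.1), forecast | Kernel (3.1.1), band |
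|---|---|---|---|---|---|
| 90% | 1.64 | 2.76 | 2.82 | 3.14 | 3.39 |
| 95% | 1.96 | 3.04 | 3.26 | 3.38 | 3.72 |
| 99% | 2.58 | 3.57 | 3.98 | 3.86 | 4.30 |

If 1.96 is retained, the worst limiting coverage of the cell mean is $1-\alpha(1.96)\approx0.527$ for forecasts and $1-\beta(1.96)\approx0.740$ for bands. By Theorem 4.2.1, the worst case of the conventional interval with a continuous kernel is no better.

For the Bartlett and Laplace kernels with the ratio (3.1.1), the smallest valid 95% value for forecasts lies between 3.03 and 3.38 in every dimension. We have not determined it. The enlarged standard error also has a cost that grows with the dimension. With independent data and a continuous design density, it is asymptotically $(3/2)^{k/2}$ times the conventional one for the Bartlett kernel. The cell mean has no such factor: apart from the allowance for bias, its 95% forecast interval is about 55% longer than the classical one.

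## Appendix

**Proof of Lemma 4.1.1.** Let $Z$ be standard normal and let

$$P_sF(x)=EF\big(e^{-s/2}x+\sqrt{1-e^{-s}}\,Z\big).$$

This is the Ornstein-Uhlenbeck semigroup, with generator $F\mapsto\mathcal LF-F$. It is symmetric in $L^2(\varphi)$, so it carries a measure with density $f\varphi$ to the measure with density $(P_sf)\varphi$.

For smooth $F$ with compact support we have $(d/ds)\,e^sP_sF=e^s\mathcal LP_sF$. Applying the extended form of (2.2.1) to $P_sF$ and integrating over $s$, we obtain

$$e^\delta\mu P_\delta-\mu=\int_0^\delta e^s\,\pi P_s\,ds\ \ge\ 0. \tag{A.1}$$

Recall that $\mu$ has density $r\varphi$, where $r$ is continuous and $r=O(1+x^2)$. Thus $P_\delta r$ is continuous and positive. By (A.1), the continuous function

$$\psi=\frac r{e^\delta P_\delta r}$$

takes values in $[0,1]$.

Fix $\delta,\theta\in(0,1)$ and an integer $I\ge2$. Inspect the random walk at the times $\lceil\ell e^{i\delta}\rceil$, $i=0,\dots,I$. At $i=0$ continue with probability $\min\{1,\theta r(Y)\}$, where $Y$ is the current value of $Y_N$. At $0<i<I$ continue with probability $\psi(Y)$. At $i=I$ stop. This defines $\tau$, with $C=e^{I\delta}+1$.

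As $\ell\to\infty$, the finite-dimensional laws of $(Y_{\lceil\ell e^s\rceil})_{s\ge0}$ converge to those of the stationary process with semigroup $P_s$. In the limit, the law at inspection $i<I$, restricted to the paths that continue, is $\theta e^{-i\delta}h_i\,\mu$. Here

$$h_0=\min\{1,1/(\theta r)\},\qquad h_{i+1}=\frac{P_\delta(h_ir)}{P_\delta r},$$

as follows by induction. Clearly $0\le h_i\le1$. The symmetry of $P_\delta$ gives

$$\int(1-h_{i+1})P_\delta r\,d\mu=\int r\,P_\delta[(1-h_i)r]\,\varphi\,dx=\int(1-h_i)P_\delta r\,d\mu .$$

Hence, for every $\zeta>0$ and every $i$,

$$\int(1-h_i)\,d\mu\le\mu(P_\delta r<\zeta)+\zeta^{-1}\int(1-h_0)P_\delta r\,d\mu .$$

The last integral tends to zero with $\theta$, by dominated convergence. Therefore, for fixed $\delta$,

$$\rho(\theta):=\sup_i\int(1-h_i)\,d\mu\to0\quad\text{as }\theta\to0. \tag{A.2}$$

Now let $F$ be continuous with $|F|\le1$. By bounded convergence,

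$$\lim_\ell\frac1\ell E\sum_{N<\tau}F(Y_N)=O(1)+\theta\sum_{i=0}^{I-1}\int_0^\delta e^s\!\int(P_sF)\,h_i\,d\mu\,ds, \tag{A.3}$$

$$\lim_\ell\frac1\ell E\,\tau F(Y_\tau)=O(1)+\theta\sum_{i=0}^{I-2}e^\delta\!\int P_\delta[(1-\psi)F]\,h_i\,d\mu. \tag{A.4}$$

The $O(1)$ term in (A.3) comes from the first $\ell$ steps, and that in (A.4) from stopping at the first or last inspection. Each is at most $1+e$ in absolute value.

Replacing $h_i$ by 1 changes each summand by at most $e\rho(\theta)$. The summands of (A.3) then equal $\int_0^\delta e^s\int P_sF\,d\mu\,ds$. By (A.1), those of (A.4) equal the same expression with $\pi$ in place of $\mu$.

Divide by (A.3) with $F=1$. The weak limits of $\mu_\tau$ and $\pi_\tau$ are thus averages of $\mu P_s$ and $\pi P_s$ over $0\le s\le\delta$, up to an error in total variation of order

$$\rho(\theta)/\delta+1/(\theta I\delta).$$

Choose $\delta$ so small that these averages are within $\varepsilon/3$ of $\mu$ and $\pi$. Using (A.2), next choose $\theta$ and then $I$ to make the error less than $\varepsilon/3$. The conclusion holds for all large $\ell$. ■

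**Proof of Theorem 5.2.1.** Fix a grid, and let $\hat\mu_n$ and $\hat\pi_n$ be the empirical distributions of the two ratios over $t=1,\dots,n$.

For smooth $F$ with compact support, $\Delta_t$ is a Lipschitz function of $e_t$ with constant $\sqrt{N_t+1}\,\sup|F'|$. The conditional variances of the $\Delta_t$ therefore sum to $O(n\max_AN_A)=o_p(n^2)$. By Lenglart's inequality,

$$\sum_t[\Delta_t-E(\Delta_t|\mathcal F_{t-1})]=o_p(n).$$

With (2.2.2), (2.2.4), and (2.2.5), this gives

$$\int F\,d\hat\pi_n-\int\mathcal LF\,d\hat\mu_n=o_p(1). \tag{A.5}$$

By (2.2.3), the fourth moments of $\hat\mu_n$ and $\hat\pi_n$ are bounded in probability.

Given $\Lambda,\varepsilon>0$, there are finitely many test functions and a tolerance with the following property. If a pair of laws has fourth moments at most $\Lambda$ and satisfies (2.2.1) for these functions within the tolerance, then

$$\mu(|x|\ge c)\le\alpha(c)+\varepsilon,\qquad\int(x^2-q^2)_+\,d\mu\le\int_q^\infty2x\,\alpha(x)\,dx+\varepsilon, \tag{A.6}$$

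and likewise for $\pi$ and $\beta$. Otherwise a sequence of violating pairs would have an admissible limit point contradicting Theorem 2.3.1. By (A.5), the inequalities (A.6) hold for the empirical distributions with probability tending to 1. This settles the cell mean.

For a binnable kernel, let $\Xi_n(\omega)$ be the positive part of

$$\int(x^2-q^2)_+\,d\hat\mu_n^\omega-\int_q^\infty2x\,\alpha(x)\,dx .$$

It tends to zero in probability for each $\omega$. By (2.2.3), its second moment is bounded uniformly in $n$ and $\omega$. Hence $E\int\Xi_n\,d\bar\lambda\to0$. Average (3.1.2) over the dates and apply Markov's inequality to the empirical distribution. The band is treated identically.

Finally, the hypotheses hold for each $b_i\gamma_n$. The fraction for the selected window width is at most the largest of the $d$ fractions. ■
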